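\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\Rules}{\mathsf{R}}
\newcommand{\GR}{\mathsf{G}}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\size}{\mathsf{size}}
\newcommand{\hearts}{\heartsuit}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\code}[1]{\ulcorner #1\urcorner}

\title{Approximately Complete Tableaux\\ for the Graded $\mu$-Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tableau method for the coalgebraic $\mu$-calculus needs a sound,
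complete and exponentially tractable set of one-step rules. The rules
proposed for the graded $\mu$-calculus are known to be incomplete, and no
replacement has been found. We show that none exists, and ask how close to
completeness a tractable rule set can come. If a guarded formula with $n$
modal operators has no closed tableau under the original rules, then it
becomes satisfiable when its upper bounds on numbers of successors are
multiplied by $(e+o(1))\ln n$, and also when all its bounds are relaxed by
$O(\sqrt n)$. Both guarantees are optimal. No sound and tractable set of
one-step rules achieves the factor $(e-\eps)\ln n$, and for some constant
$c>0$ the additive error $c\sqrt n$ already requires $2^{2^{\Omega(n)}}$ rule
instances. The lower bounds are unconditional and hold for fixpoint-free
formulas of modal depth one. We also rule out sound, complete and tractable
rule sets for the probabilistic $\mu$-calculus with polynomial inequalities.
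\end{abstract}

\section{Introduction}

A decision procedure for a modal fixpoint logic has to control the unfolding
of fixpoints, and it has to reason about single transitions. The tableau
calculus of C\^irstea, Kupke and Pattinson \cite{CKP} solves the first problem
once for all coalgebraic $\mu$-calculi, and delegates the second to a set of
\emph{one-step rules}. It decides guarded formulas in \textsc{Exptime} if the
rules are sound, complete and \emph{exponentially tractable}. The last
condition implies that only exponentially many rule instances match any given
sequent.

One of the applications in \cite{CKP} is the graded $\mu$-calculus, whose
modalities place lower and upper bounds on numbers of successors. It is treated
by a rule schema $(G)$ that adds up linear inequalities, and this schema has
turned out to be incomplete \cite{COOL}. Neither the generic theorem nor the
\textsc{Exptime} bound for the graded $\mu$-calculus, which has other proofs
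\cite{KSV,HS}, is affected. But we are left with a natural calculus whose
failure to refute a formula has no known meaning, and which may or may not
admit a repair. Since grades are numbers, incompleteness can be measured: we
can ask by how much the grades of an unrefuted formula must be relaxed before
it has a model. This leads to the question of the present paper. \emph{How far
from complete is $(G)$, and can any tractable set of rules do better?}

We first show that there is no exact repair. Every sound and complete rule set
has $2^{\Omega(2^n/\sqrt n)}$ instances that match a single sequent of $n$
modal formulas with grades $0$ and $1$. Our main results then determine the
best possible approximation, in a multiplicative and in an additive sense. Let
$\Gamma$ be a clean, guarded sequent with $n$ occurrences of modal operators
that has no closed tableau under $(G)$. We prove that $\Gamma$ becomes
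satisfiable if its upper bounds are multiplied by $(e+o(1))\ln n$, while its
lower bounds are left unchanged. It also becomes satisfiable if all bounds are
relaxed by $O(\sqrt n)$, however large the grades are. Conversely, no sound and
tractable set of one-step rules guarantees the factor $(e-\eps)\ln n$, and for
a suitable constant $c>0$, guaranteeing the error $c\sqrt n$ takes
$2^{2^{\Omega(n)}}$ rule instances. In comparison, $(G)$ has $2^{O(n^2)}$
inequivalent instances. The incomplete calculus of \cite{CKP} is therefore
optimal among all tractable ones, up to a factor $1+o(1)$ in the first measure
and up to a constant factor in the second.

We begin by viewing a rule as a set of successor types that it declares
insufficient for building a model. This turns completeness into a covering
problem, and one counting lemma then yields all our lower bounds. They assume
nothing about the rules except the one-step format and soundness, and they use
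no complexity-theoretic hypothesis. For the upper bounds, we observe that $(G)$
detects precisely the failure of the linear programming relaxation. We round a
fractional solution at each state, along the traces of a winning strategy in
the tableau game, so that least fixpoints are preserved. The matching lower
bounds come from random partitions in the multiplicative case. In the additive
case we combine a Hadamard lattice with an error-correcting code.

\textbf{Related Work.}
The schema $(G)$ goes back to \cite{SP}. Its incompleteness is shown in
\cite{COOL}, and that of a similar schema for Presburger modal logic \cite{KP}
in \cite{KPS}. The closest work is by Hausmann and Schr\"oder \cite{HS}, who
obtain \textsc{Exptime} bounds by replacing rules with a one-step
satisfiability test. They record that suitable rules are not known for integer
weights, or for real weights with non-linear arithmetic, and see little
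prospect of finding any. We prove non-existence in both cases. We know of no
earlier proof of this, and of no earlier study of approximate completeness for
these calculi.

Our model construction follows \cite{NW,CKP}. The rounding steps are randomised
rounding \cite{RT} and Spencer's discrepancy theorem \cite{Spencer,LSV}. The
counting lemma is a form of the rectangle bound for set disjointness in
communication complexity. Random partitions are a standard source of hard
instances of set cover \cite{LY,Feige}, and Nisan \cite{Nisan} proved an
exponential communication lower bound for approximating set cover within a
logarithmic factor. Theorem~\ref{thm:mult} adapts these ideas, and obtains the
constant $e$ by imposing an upper bound on every element as well. Hadamard
matrices are the classical witnesses of discrepancy $\Omega(\sqrt n)$
\cite{Spencer,AS}. A single such witness defeats $(G)$, but is disposed of by
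one additional rule. The work in Theorem~\ref{thm:add} is to find a family that
defeats all small rule sets. Limits on approximation by small linear programs
\cite{BFPS,CLRS} are similar in spirit, but the rules considered here need not
be linear.

\section{Coalgebraic $\mu$-Calculi and their Tableaux}

We recall what we need from \cite{CKP}. Let $\Lambda$ be a set of modal
operators, here always of positive arity, and let $\overline\Lambda$ be the set
of their duals. Formulas are given by
\[
 A,B ::= p \mid \overline p \mid A\land B\mid A\lor B\mid
 \hearts(A_1,\dots,A_k)\mid \mu p.A\mid \nu p.A
 \qquad(\hearts\in\Lambda\cup\overline\Lambda),
\]
where bound variables are not negated. The negation of $A$, in negation normal
form, is $\overline A$. A \emph{sequent} is a finite set of formulas, read
conjunctively. It is \emph{clean} if no variable is bound twice or is both free
and bound, and \emph{guarded} if a modal operator separates every bound
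occurrence of a variable from its binder.

The semantics is given by a set functor $T$, with $T1\neq\emptyset$, and
monotone maps $\sem{\hearts}_X:\Pow(X)^k\to\Pow(TX)$, natural in $X$, where
dual operators are interpreted by dual maps. A model is a triple
$(X,\gamma,h)$ of a set, a map $\gamma:X\to TX$ and a valuation. A state $x$
satisfies $\hearts(A_1,\dots,A_k)$ if
$\gamma(x)\in\sem\hearts_X(\sem{A_1},\dots,\sem{A_k})$.

\begin{exa}\label{exa:logics}
(1) For the \emph{graded $\mu$-calculus}, $TX$ is the set of finitely supported
maps $X\to\Nat$, so that models are multigraphs. The formula $\dia{k}A$ says
that more than $k$ successors satisfy $A$, and the dual $[k]A$ says that at
most $k$ successors violate $A$. Successors are counted with multiplicity, and
$k\in\Nat$ is the \emph{grade}.

(2) For the \emph{probabilistic $\mu$-calculus with polynomial inequalities}
\cite{HS}, $TX$ is the set of discrete probability distributions on $X$. Among
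its operators we only need the binary ones $\hearts_b$, for rational $b$, with
$\sem{\hearts_b}_X(U,U')=\{d\mid d(U)\,d(U')>b\}$.
\end{exa}

\begin{defi}
A \emph{constraint} is a finite set $\Theta$ of formulas
$\hearts(p_1,\dots,p_k)$ in which no variable occurs twice. Its \emph{length}
is its cardinality, and $V_\Theta$ is its set of variables. For
$\tau:V_\Theta\to\Pow(X)$ and $S\subseteq V_\Theta$ we put
\[
 \sem\Theta_{TX,\tau}=\bigcap_{\hearts(p_1,\dots,p_k)\in\Theta}
 \sem\hearts_X(\tau(p_1),\dots,\tau(p_k)),\qquad
 \sem S_{X,\tau}=\bigcap_{p\in S}\tau(p).
\]
A \emph{one-step rule} $\Gamma_0/\Gamma_1\dots\Gamma_k$ consists of a
constraint $\Gamma_0$ and conclusions $\Gamma_i\subseteq V_{\Gamma_0}$. It is
\emph{sound} if, for all $X$ and $\tau$,
$\sem{\Gamma_0}_{TX,\tau}\neq\emptyset$ implies
$\sem{\Gamma_i}_{X,\tau}\neq\emptyset$ for some $i\geq1$.
\end{defi}

A set $\Rules$ of one-step rules induces the tableau rules
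\[
 \frac{\Delta;A\land B}{\Delta;A;B}\qquad
 \frac{\Delta;A\lor B}{\Delta;A\quad\Delta;B}\qquad
 \frac{\Delta;\eta p.A}{\Delta;A[p:=\eta p.A]}\qquad
 \frac{\Delta;\Gamma_0\sigma}{\Gamma_1\sigma\ \dots\ \Gamma_k\sigma}\qquad
 \frac{\Delta;A;\overline A}{}
\]
where $\eta\in\{\mu,\nu\}$, the rule $\Gamma_0/\Gamma_1\dots\Gamma_k$ is in
$\Rules$, and the substitution $\sigma$ does not identify two formulas of
$\Gamma_0$. A premise of the last rule is an \emph{axiom}. An
\emph{$\Rules$-tableau} for $\Gamma$ is a finite graph, labelled with sequents
and rule applications, whose root carries $\Gamma$ and in which the successors
of a node carry the conclusions of its rule.

A \emph{trace} follows one formula along a path. In a non-modal rule, a side
formula is followed by itself, and the principal formula by one of the formulas
that replace it. In a modal rule, $\hearts(p_1,\dots,p_l)\sigma$ is followed by
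$p_j\sigma$, provided that $p_j$ lies in the conclusion $\Gamma_i$ taken by the
path. A trace is \emph{bad} if it unfolds fixpoints infinitely often and the
outermost variable that it unfolds infinitely often is bound by $\mu$. A
tableau is \emph{closed} if all maximal finite paths end in axioms and every
infinite path carries a bad trace.

\begin{defi}
The set $\Rules$ is \emph{sound} if all its rules are, and \emph{complete} if
every unsatisfiable clean, guarded sequent has a closed $\Rules$-tableau. It is
\emph{(exponentially) tractable} if every pair of a rule
$\Gamma_0/\Gamma_1\dots\Gamma_k$ and a substitution $\sigma$ as above has a
code, over a fixed finite alphabet, of length polynomial in
$\size(\Gamma_0\sigma)$, and if applicability and the conclusions can be
recognised from the code in exponential time.
\end{defi}

In \cite[Theorem 5.18]{CKP}, completeness is derived from one-step completeness
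and closure under contraction, so our lower bounds apply to all sound rule sets
with these two properties. From tractability we use only the bound on the
length of codes. It makes no difference to the lower bounds whether grades are
written in unary or in binary.

\begin{exa}
The set $\GR$ consists of the instances of the schema $(G)$ of \cite{CKP}. An
instance has a premise
$\dia{k_1}p_1;\dots;\dia{k_a}p_a;[l_1]q_1;\dots;[l_b]q_b$ and is specified by
positive integers $r_i,s_j$ with
\begin{equation}\label{eq:side}
 \sum_i r_i(k_i+1)>\sum_j s_jl_j .
\end{equation}
Its conclusions are the minimal sets $t$ of variables such that
\begin{equation}\label{eq:concl}
 \sum_{p_i\in t}r_i>\sum_{q_j\notin t}s_j .
\end{equation}
Note that (\ref{eq:concl}) is preserved under enlarging $t$. The set $\GR$ is
sound. It is tractable because every instance can be specified by coefficients
with polynomially many bits \cite[Example 6.6]{CKP}.
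\end{exa}

\section{Counting One-Step Rules}

In this section we reduce lower bounds on rule sets to a combinatorial problem.
Nothing here is specific to graded modalities.

\begin{defi}
Let $\Theta$ be a constraint. A \emph{type} is a subset of $V_\Theta$. A set
$K$ of types is \emph{feasible} for $\Theta$ if
$\sem\Theta_{TK,\tau_K}\neq\emptyset$, where $\tau_K(p)=\{t\in K\mid p\in t\}$.

A \emph{match} of $\Rules$ in $\Theta$ is a rule
$\Gamma_0/\Gamma_1\dots\Gamma_k$ in $\Rules$ together with an injection
$\sigma:V_{\Gamma_0}\to V_\Theta$ such that $\Gamma_0\sigma\subseteq\Theta$.
Its \emph{kernel} is the set of types that include none of
$\Gamma_1\sigma,\dots,\Gamma_k\sigma$, and it \emph{refutes} all subsets of its
kernel. We write $\sharp_\Rules(\Theta)$ for the number of distinct kernels of
matches of $\Rules$ in $\Theta$.
\end{defi}

In other words, $K$ is feasible if $\Theta$ can be satisfied by successors whose
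types lie in $K$. A match of a sound rule never refutes a feasible set. By
counting codes, we see that a tractable set $\Rules$ satisfies
\begin{equation}\label{eq:tract}
 \sharp_\Rules(\Theta)\leq 2^{P(\size(\Theta))}
 \quad\text{for some polynomial $P$ and all $\Theta$.}
\end{equation}
The kernels of $\GR$ are given by threshold functions, so
$\sharp_\GR(\Theta)\leq2^{O(n^2)}$ for constraints of length $n$ \cite{Muroga}.

\begin{lem}\label{lem:transfer}
Suppose that $\sem\Theta_{TX,\tau}\neq\emptyset$ and that $f:X\to K$ satisfies
$\{p\mid x\in\tau(p)\}\subseteq f(x)$ for all $x$. Then $K$ is feasible. In
particular, supersets of feasible sets are feasible.
\end{lem}
\begin{proof}
We have $\tau(p)\subseteq f^{-1}(\tau_K(p))$ for all $p$. By monotonicity and
naturality, $Tf$ maps $\sem\Theta_{TX,\tau}$ into $\sem\Theta_{TK,\tau_K}$.
\end{proof}

Any restriction on types can be imposed by propositional formulas, which lets us
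pass from sets of types to actual sequents.

\begin{lem}\label{lem:realise}
For every non-empty set $K$ of types there is a substitution $\rho_K$ of
propositional formulas for the variables of $\Theta$, of size polynomial in
$|K|+|V_\Theta|$, with the following properties.
\begin{enumerate}
\item If $\Theta'$ is a constraint with $V_{\Theta'}=V_\Theta$ and
$\Theta'\rho_K$ is satisfiable, then $K$ is feasible for $\Theta'$.
\item If $\Rules$ is sound and $\Theta\rho_K$ has a closed $\Rules$-tableau,
then some match of $\Rules$ in $\Theta$ refutes~$K$.
\end{enumerate}
\end{lem}
\begin{proof}
Take fresh variables $z_p$ for $p\in V_\Theta$ and $y_t$ for $t\in K$, and put
\[
 \rho_K(p)=z_p\land\bigvee_{t\in K,\ p\in t}
 \Big(y_t\land\bigwedge_{u\in K\setminus\{t\}}\overline{y_u}\Big),
\]
reading an empty disjunction as $\overline{z_p}$. The map $\rho_K$ is
injective. For $S\subseteq V_\Theta$, the sequent $S\rho_K$ is propositionally
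consistent iff $S\subseteq t$ for some $t\in K$. Item (1) now follows from
Lemma~\ref{lem:transfer}, applied to a model of $\Theta'\rho_K$ with
$\tau(p)=\sem{\rho_K(p)}$.

For (2), note that all formulas of $\Theta\rho_K$ are modal. Their arguments are
conjunctions, whereas the arguments of their negations are disjunctions, so
$\Theta\rho_K$ is not an axiom. The rule at the root is therefore modal. As
$\rho_K$ is injective, it arises from a match
$(\Gamma_0/\Gamma_1\dots\Gamma_k,\sigma)$ in $\Theta$, and its conclusions are
the sequents $\Gamma_i\sigma\rho_K$.

Every rule that applies to a consistent propositional sequent has a consistent
propositional conclusion. For a modal rule this holds because its premise must
be empty, so that by soundness it has the empty sequent as a conclusion. If some
$\Gamma_i\sigma\rho_K$ were consistent, we would thus find a maximal path with
no axiom and no fixpoint formula, contradicting closedness. Hence no
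$\Gamma_i\sigma$ is included in a member of $K$.
\end{proof}

We now describe the configurations that force a rule set to be large. The
constraint $\Theta'$ below will be either $\Theta$ or a relaxation of $\Theta$.

\begin{defi}\label{def:obstruction}
Let $\Theta,\Theta'$ be constraints with the same variables. An
\emph{$(M,r)$-obstruction} for $(\Theta,\Theta')$ is a family of non-empty sets
$B_{g,j}$ of types, where $g$ ranges over a set $I$ of size $M\geq1$ and
$1\leq j\leq r$, such that
\begin{enumerate}
\item[(a)] $B_{g,1}\cup\dots\cup B_{g,r}$ is feasible for $\Theta$, for every
$g\in I$;
\item[(b)] $K_\pi=\bigcup_{g\in I}B_{g,\pi(g)}$ is infeasible for $\Theta'$, for
at least half of all maps $\pi:I\to\{1,\dots,r\}$.
\end{enumerate}
\end{defi}

\begin{lem}\label{lem:count}
Suppose that $(\Theta,\Theta')$ has an $(M,r)$-obstruction, that $\Rules$ is
sound, and that $\sharp_\Rules(\Theta)<\frac12e^{M/r}$. Then there is a map
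$\pi$ such that $\Theta'\rho_{K_\pi}$ is unsatisfiable and $\Theta\rho_{K_\pi}$
has no closed $\Rules$-tableau.
\end{lem}
\begin{proof}
A kernel $Z$ is infeasible for $\Theta$. By (a) and Lemma~\ref{lem:transfer},
for every $g$ there is thus a $j$ with $B_{g,j}\not\subseteq Z$. So
$K_\pi\subseteq Z$ holds for at most a fraction $(1-1/r)^M\leq e^{-M/r}$ of all
$\pi$. It follows that $K_\pi$ is refuted for fewer than half of all $\pi$. By
(b), some $K_\pi$ is unrefuted and infeasible for $\Theta'$, and
Lemma~\ref{lem:realise} applies.
\end{proof}

\section{The Size of Complete Rule Sets}

We first apply Lemma~\ref{lem:count} with $\Theta'=\Theta$. For a graded
constraint $\Theta$, feasibility of $K$ means that the system
\begin{equation}\label{eq:system}
 \sum_{t\in K,\ p\in t}w(t)\geq k+1\quad(\dia kp\in\Theta),\qquad
 \sum_{t\in K,\ q\notin t}w(t)\leq l\quad([l]q\in\Theta)
\end{equation}
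has a solution $w:K\to\Nat$. We can \emph{pad} a graded constraint to any
greater length without affecting feasibility, by adding formulas $[0]q$ whose
fresh variables are put into all types under consideration.

\begin{thm}\label{thm:exact}
For all large $n$ there is a graded constraint $\Theta$ of length $n$, with
grades $0$ and $1$, such that $\sharp_\Rules(\Theta)\geq2^{\Omega(2^n/\sqrt n)}$
for every sound and complete $\Rules$.
\end{thm}
\begin{proof}
By padding, we may assume $n=2m+2$. Let
$\Theta=\{\dia0p_1,\dots,\dia0p_{2m},[1]q_1,[1]q_2\}$, and let $I$ consist of
the $m$-element subsets of $\{1,\dots,2m\}$ that contain $1$. Put
\[
 B_{g,1}=\big\{\{p_i\mid i\in g\}\cup\{q_1\}\big\},\qquad
 B_{g,2}=\big\{\{p_i\mid i\notin g\}\cup\{q_2\}\big\}.
\]
Giving weight $1$ to the two types of one $g$ solves (\ref{eq:system}).
Conversely, a solution over these types uses at most one type of the first
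kind, say for $g$, and at most one of the second kind, say for $g'$. To cover
all $p_i$ it needs both, with $g=g'$. So every $K_\pi$ is infeasible, and we
have an $(M,2)$-obstruction with
$M=\frac12\binom{2m}{m}=\Omega(2^n/\sqrt n)$.
\end{proof}

The exponent has the right order. Kernels are closed under passing to smaller
types, and there are $2^{(1+o(1))\binom{n}{\lfloor n/2\rfloor}}$ such families
over $n$ variables \cite{Kleitman}.

Integer weights are not the only source of obstructions. For the next proof, and
again later, we use the Gilbert--Varshamov argument. A Hamming ball of radius
$m/4$ in $\{0,1\}^m$ has at most $2^{0.82m}$ points, so every
$W\subseteq\{0,1\}^m$ has a subset of size at least $2^{-0.82m}|W|$ with
pairwise distances at least $m/4$.

\begin{thm}\label{thm:prob}
For the probabilistic $\mu$-calculus with polynomial inequalities and all large
$n$, there is a constraint $\Theta$ of size $O(n)$ such that
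$\sharp_\Rules(\Theta)\geq2^{2^{\Omega(n)}}$ for every sound and complete
$\Rules$.
\end{thm}
\begin{proof}
Let $I\subseteq\{0,1\}^n$ have at least $2^{0.18n}$ elements with pairwise
distances at least $n/4$. For $g\in I$ and $j=1,2$, put
\[
 \Theta=\{\hearts_{1/5}(q_1,q_2)\}\cup
 \{\overline{\hearts_{1/20}}(p_{i,0},p_{i,1})\mid i\leq n\},\qquad
 B_{g,j}=\big\{\{q_j\}\cup\{p_{i,g_i}\mid i\leq n\}\big\}.
\]
The uniform distribution on $B_{g,1}\cup B_{g,2}$ satisfies $\Theta$. Suppose
that a distribution on $K_\pi$ satisfies $\Theta$. View it as a distribution on
$I$, and draw $g,g'$ from it independently. The dual operators give
$\Pr(g_i\neq g_i')\leq2/20$ for each $i$, so the expected distance between $g$
and $g'$ is at most $n/10$. The first formula gives
$\Pr(\pi(g)\neq\pi(g'))>2/5$, so the expected distance exceeds
$\frac25\cdot\frac n4=n/10$. Hence every $K_\pi$ is infeasible, and we have an
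$(|I|,2)$-obstruction.
\end{proof}

\begin{cor}
Neither the graded $\mu$-calculus nor the probabilistic $\mu$-calculus with
polynomial inequalities has a sound, complete and tractable set of one-step
rules. The same holds for their extensions by further monotone operators over
the same models, such as the Presburger $\mu$-calculus.
\end{cor}
\begin{proof}
Compare the two theorems with (\ref{eq:tract}). Their proofs are not affected by
the presence of further operators.
\end{proof}

\section{Approximate Completeness}

From now on we work with the graded $\mu$-calculus. We show that a sequent that
$\GR$ fails to refute is satisfiable after a controlled change of its grades.

\begin{defi}
For $\alpha\geq1$, the sequent $\Gamma^{\times\alpha}$ arises from $\Gamma$ by
replacing every operator $[l]$ with $[\lfloor\alpha l\rfloor]$. For $s\geq0$,
the sequent $\Gamma^{+s}$ arises by replacing every $[l]$ with
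$[l+\lfloor s\rfloor]$ and every $\dia k$ with $\dia{k-\lfloor s\rfloor}$. A
diamond of negative grade is interpreted as in Example~\ref{exa:logics}, and so
is always true.

A rule set $\Rules$ is \emph{$n$-complete up to the factor $\alpha$}
(respectively, \emph{up to the error $s$}) if a clean, guarded sequent $\Gamma$
with at most $n$ occurrences of modal operators has a closed $\Rules$-tableau
whenever $\Gamma^{\times\alpha}$ (respectively, $\Gamma^{+s}$) is
unsatisfiable.
\end{defi}

Note that the multiplicative relaxation changes neither the diamonds nor the
ordinary box $[0]$. We start by identifying the sets of types that $\GR$
refutes.

\begin{lem}\label{lem:farkas}
No match of $\GR$ in $\Theta$ refutes $K$ iff the system (\ref{eq:system}) has a
solution in non-negative reals.
\end{lem}
\begin{proof}
By Farkas' lemma, there is no such solution iff there are non-negative rationals
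$r_i,s_j$, one for each formula of $\Theta$, such that (\ref{eq:side}) holds and
(\ref{eq:concl}) fails for all $t\in K$. We may scale them to integers and omit
the formulas with coefficient $0$. Such coefficients are the same thing as a
match of $\GR$ whose kernel includes $K$.
\end{proof}

\begin{exa}
Let $\Theta=\{\dia0p_i,[1]q_i\mid i=1,2,3\}$, and let $K$ consist of
$\{p_1,p_2,q_3\}$, $\{p_1,q_2,p_3\}$ and $\{q_1,p_2,p_3\}$. Then
(\ref{eq:system}) says that any two of the three weights add up to $1$. The only
solution is constantly $1/2$, so $K$ is infeasible but is not refuted by $\GR$.
\end{exa}

We round fractional solutions in two ways. One of them uses the following form
of Spencer's theorem.

\begin{thm}[\cite{Spencer,LSV}; see {\cite[Chapter 13]{AS}}]\label{thm:spencer}
There is a constant $C$ such that for all $n,k$, all matrices
$A\in\{0,1\}^{n\times k}$ and all $w\in[0,1]^k$ there is a $z\in\{0,1\}^k$ with
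$\|A(w-z)\|_\infty\leq C\sqrt n$.
\end{thm}

We fix this constant $C$, and put $\alpha_n=e(\ln n+\ln\ln n+3)$ for $n\geq2$.

\begin{lem}\label{lem:round}
Let $n\geq 2$, let $\Theta$ have length at most $n$, and suppose that no match
of $\GR$ in $\Theta$ refutes $K$. Then $K$ is feasible for
$\Theta^{+C\sqrt n}$ and for $\Theta^{\times\alpha_n}$.
\end{lem}
\begin{proof}
Let $w$ be a real solution as in Lemma~\ref{lem:farkas}. The first claim follows
by applying Theorem~\ref{thm:spencer} to the fractional part of $w$.

For the second, put $\lambda=\alpha_n/e\geq1$ and choose independent Poisson
variables $z(t)$ with means $\lambda w(t)$. With $z$ in place of $w$, each sum
in (\ref{eq:system}) is again Poisson. Poisson variables increase stochastically
with their mean. Moreover, if $Y$ is Poisson with mean $\theta$, then
$e^{-\theta}(e\theta/a)^a$ bounds $\Pr(Y\leq a)$ for $0<a\leq\theta$, and it
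bounds $\Pr(Y\geq a)$ for $a\geq\theta$.

The sum for $\dia kp$ has mean at least $\lambda a$, where $a=k+1$. It is
therefore below $a$ with probability at most
$(e\lambda e^{-\lambda})^a\leq e\lambda e^{-\lambda}$. The sum for $[l]q$ has
mean at most $\lambda l$. It vanishes if $l=0$, and otherwise it exceeds
$e\lambda l=\alpha_nl$ with probability at most
$e^{-\lambda l}\leq e\lambda e^{-\lambda}$. As $\lambda\leq2\ln n+2$, the
probability that $z$ violates $\Theta^{\times\alpha_n}$ is at most
\[
 n\,e\lambda e^{-\lambda}=\frac{\lambda}{e^2\ln n}<1. \qedhere
\]
\end{proof}

To pass from a single step to fixpoint formulas, we use the two games of
\cite{CKP}. In the \emph{model-checking game}, a position is a pair $(A,x)$ of a
formula and a state. Player $\exists$ chooses disjuncts, $\forall$ chooses
conjuncts, fixpoints are unfolded, and a literal is won by $\exists$ iff it is
true. At $(\hearts A,x)$, player $\exists$ chooses a set $U$ with
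$\gamma(x)\in\sem\hearts(U)$, and $\forall$ moves to some $(A,x')$ with
$x'\in U$. A player who cannot move loses, and $\exists$ loses an infinite play
iff its sequence of formulas is bad in the same sense as a trace. For clean,
guarded formulas over monotone operators, $\exists$ has a winning strategy at
$(A,x)$ iff $x$ satisfies $A$ \cite[Theorem 3.6]{CKP}.

In the \emph{tableau game}, $\forall$ chooses a rule application to the current
sequent, and $\exists$ chooses one of its conclusions. Player $\forall$ wins if
he plays an axiom, or if the play is infinite and carries a bad trace. The next
lemma is essentially \cite[Theorem 5.5]{CKP}. We include the argument to make
clear that it does not depend on completeness of the rules.

\begin{lem}\label{lem:game}
If a clean, guarded sequent $\Gamma$ has no closed $\GR$-tableau, then $\exists$
has a winning strategy in the tableau game for $\GR$ from $\Gamma$.
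\end{lem}
\begin{proof}
By (\ref{eq:side}), every rule of $\GR$ has a diamond in its premise, and hence
at least one conclusion. Up to renaming the variables of rules, the arena is
finite, and the existence of a bad trace is an $\omega$-regular condition. So
one of the players has a winning strategy with finite memory \cite{BL}. Given
such a strategy for $\forall$, the reachable pairs of a sequent and a memory
state form a closed tableau.
\end{proof}

\begin{thm}\label{thm:upper}
For every $n\geq2$, the rule set $\GR$ is $n$-complete up to the factor
$\alpha_n=(e+o(1))\ln n$, and it is $n$-complete up to the error $C\sqrt n$.
\end{thm}
\begin{proof}
Write $(\cdot)^*$ for either of the two relaxations. Let $\Gamma$ be clean and
guarded, with at most $n$ modal operators and no closed $\GR$-tableau. We
construct a model of $\Gamma^*$ from a winning strategy $f$ for $\exists$ in the
tableau game.

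Call a sequent \emph{atomic} if it consists of literals and modal formulas. For
each non-atomic sequent, fix an applicable rule for $\land$, $\lor$ or a
fixpoint. By guardedness, these rules decrease the number of connectives and
binders outside the scope of modalities, so they lead to an atomic sequent in
finitely many steps. Let $X$ be the set of finite plays from $\Gamma$ that
follow $f$, use the fixed rules at non-atomic sequents, and end in an atomic
sequent. We write $\Delta_x$ for the last sequent of $x$, and $x_0$ for the
unique element of $X$ without modal steps. The \emph{last segment} of $x$ is the
part that starts at the conclusion of its last modal step, or all of $x$ if
$x=x_0$. Put $h(p)=\{x\mid p\in\Delta_x\}$. Since $f$ is winning, $\Delta_x$ is
not an axiom, so all literals in $\Delta_x$ are true at $x$.

We next define $\gamma(x)$. Let $\hearts_1A_1,\dots,\hearts_kA_k$ be the
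distinct modal formulas in $\Delta_x$. Each arises from a modal subformula of
$\Gamma$ by replacing bound variables with their fixpoint formulas, so
$k\leq n$. Let $\Theta_x=\{\hearts_1p_1,\dots,\hearts_kp_k\}$. A match
$(\Gamma_0/\Gamma_1\dots\Gamma_l,\sigma)$ of $\GR$ in $\Theta_x$, followed by
the substitution $p_i\mapsto A_i$, is a legal move of $\forall$ after $x$. The
strategy $f$ answers with some conclusion, which determines a type
$t=\Gamma_j\sigma$, and non-modal steps then lead to an element of $X$. Let
$K_x$ be the set of types obtained from all matches, and for each $t\in K_x$
choose one play $x_t\in X$ obtained in this way. These plays are distinct.

No match refutes $K_x$, because one of its own conclusions is a member of
$K_x$. By Lemma~\ref{lem:round}, the system (\ref{eq:system}) for $\Theta_x^*$
has a solution $z:K_x\to\Nat$. Let $\gamma(x)$ give weight $z(t)$ to $x_t$, and
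weight $0$ to all other states. Then
\begin{equation}\label{eq:coherent}
 \gamma(x)\in\sem{\hearts_i^*}(\{x_t\mid t\in K_x,\ p_i\in t\})
 \qquad(1\leq i\leq k).
\end{equation}

It remains to show that $\exists$ wins the model-checking game at $(A^*,x_0)$
for each $A\in\Gamma$. At a position $(B^*,x)$, she maintains a marked
occurrence of $B$ in a sequent of the last segment of $x$. Initially this is $A$
in $\Gamma$.

If $B$ is a conjunction, a disjunction or a fixpoint formula, then it persists
along the segment until it becomes principal. For a disjunction, $\exists$
chooses the disjunct that $f$ chose at that step. In all three cases, the next
formula of the model-checking play is the relaxation of a formula that replaces
$B$ in the next sequent, and she moves the mark there. Otherwise $B$ persists
until $\Delta_x$. If it is a literal, she wins. If it is $\hearts_iA_i$, she
plays the set in (\ref{eq:coherent}). Any answer of $\forall$ has the form
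$(A_i^*,x_t)$ with $p_i\in t$. Then $A_i$ lies in the first sequent of the last
segment of $x_t$, and she moves the mark there. Since $p_i\in t$, this is a
legal step of a trace.

An infinite play of the model-checking game has infinitely many modal steps, so
its states are prefixes of one infinite tableau play that follows $f$. The mark
describes a trace through this play, which unfolds the same variables as the
model-checking play. This trace is not bad, so $\exists$ wins.
\end{proof}

\section{Optimality}

We now show that no tractable rule set improves on either bound of
Theorem~\ref{thm:upper}. Both proofs use constraints that express equations. For
a vector $b$ of $d$ positive integers, let
\[
 \Theta_b=\{\dia{b_i-1}p_i,\ [b_i]q_i\mid 1\leq i\leq d\},
\]
and identify $v\in\{0,1\}^d$ with the type
$\{p_i\mid v_i=1\}\cup\{q_i\mid v_i=0\}$. By a \emph{sum over}
$K\subseteq\{0,1\}^d$ we mean a finite sum of members of $K$, with repetitions
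allowed. Then $K$ is feasible
\begin{itemize}
\item for $\Theta_b$ iff $b$ is a sum over $K$;
\item for $\Theta_b^{\times\alpha}$ iff some sum $a$ over $K$ satisfies
$b\leq a\leq\alpha b$ in every coordinate;
\item for $\Theta_b^{+s}$ iff some sum $a$ over $K$ satisfies
$\|a-b\|_\infty\leq s$.
\end{itemize}
We write $\one$ for the all-ones vector, and begin with the multiplicative
bound.

\begin{thm}\label{thm:mult}
For every $0<\eps<e$ there is a $\delta>0$ such that for all large $n$ there is
a constraint $\Theta$ of length $n$, with grades $0$ and $1$, that has the
following property. If $\Rules$ is sound and $n$-complete up to the factor
$(e-\eps)\ln n$, then $\sharp_\Rules(\Theta)\geq2^{2^{n^\delta}}$.
\end{thm}
\begin{proof}
Choose $\beta<1$ with $e\beta>e-\eps$. Put $m=\lfloor n/2\rfloor$,
$\alpha=(e-\eps)\ln n$ and
\[
 \lambda=\beta\ln m,\quad r=\lceil\ln m\rceil,\quad k=\lceil\lambda r\rceil,
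 \quad l=\lceil e\lambda\rceil,\quad M=\big\lceil2^{m^{(1-\beta)/2}}\big\rceil.
\]
For large $n$ we have $1\leq\alpha<l<k\leq M$. Let $\Theta$ be $\Theta_{\one}$
in dimension $m$, padded to length $n$. We construct an $(M,r)$-obstruction for
$(\Theta,\Theta^{\times\alpha})$. By Lemma~\ref{lem:count}, this proves the
theorem for any $\delta<(1-\beta)/2$.

For each $g\in I=\{1,\dots,M\}$, colour the $m$ coordinates with $r$ colours,
with all choices uniform and independent. Let $v_{g,j}$ be the characteristic
vector of colour $j$ in the $g$-th colouring, and let $B_{g,j}=\{v_{g,j}\}$. As
$\sum_jv_{g,j}=\one$, condition (a) holds.

Now fix $\pi$. For a set $S\subseteq I$ of size $k$, the coordinates of
$v_S=\sum_{g\in S}v_{g,\pi(g)}$ are independent copies of a binomial variable
$Y$ with parameters $k$ and $1/r$. Since $k/r^2=O(1)$, we have
\[
 \Pr(Y=0)=(1-1/r)^k=e^{-\lambda-O(1)}.
\]
Further, $(k-l)/r=\lambda-O(1)$, $l=O(\lambda)$ and
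$l!\leq el(l/e)^l\leq el(\lambda+1)^l$. This gives
\[
 \Pr(Y=l)\geq\frac{((k-l)/r)^l}{l!}\,(1-1/r)^k\geq\frac{e^{-\lambda-O(1)}}{l}.
\]
Both probabilities are thus at least $m^{-\beta-o(1)}$. The probability that
$v_S$ has no coordinate equal to $0$, or no coordinate equal to $l$, is at most
$2\exp(-m^{1-\beta-o(1)})$. There are at most
$M^k=\exp(O(m^{(1-\beta)/2}\ln^2m))$ sets $S$. So for large $n$, with
probability at least $1/2$, every $v_S$ has both a coordinate $0$ and a
coordinate $l$.

In this event $K_\pi$ is infeasible for $\Theta^{\times\alpha}$. To see this,
let $a$ be a sum over $K_\pi$, and let $S_0\subseteq I$ contain one index for
each distinct vector used in $a$. If $|S_0|\leq k$, extend $S_0$ to a set $S$ of
size $k$. Where $v_S$ vanishes, so does $a$. If $|S_0|>k$, choose
$S\subseteq S_0$ of size $k$. Then $a\geq v_S$, so some coordinate of $a$ is at
least $l>\alpha$.

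As this holds for each $\pi$, the expected fraction of maps $\pi$ with $K_\pi$
infeasible is at least $1/2$. Some choice of the colourings therefore satisfies
(b).
\end{proof}

For the additive bound, infeasibility has to survive an error of order
$\sqrt n$ in every count. The idea is geometric. Sums of columns of a Hadamard
matrix stay outside a large ball. We choose exponentially many such sums on the
boundary of the ball, and give each its own supply of additional types that
completes it to an exact solution. When only a fraction of each supply is
available, a solution has to mix different supplies. Mixing moves the required
point into the interior of the ball, where no sum of columns can reach it.

\begin{thm}\label{thm:add}
There is a constant $c>0$ such that for all large $n$ there is a constraint
$\Theta$ of length $n$, with grades at most $n$, that has the following
property. If $\Rules$ is sound and $n$-complete up to the error $c\sqrt n$, then
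$\sharp_\Rules(\Theta)\geq2^{2^{cn}}$.
\end{thm}
\begin{proof}
Put $r=2^{13}$, and let $m$ be the largest power of $4$ with $2(m+r+1)\leq n$.
Let $N=16\sqrt m$ and $s=2^{-20}\sqrt m$. For large $n$ we have $n\leq9m$, and
$r$ divides $N$. We construct a vector $b$ of dimension $m+r+1$ and an
$(M,r)$-obstruction for $(\Theta_b,\Theta_b^{+s})$ with $M=2^{\Omega(m)}$. The
theorem then follows from Lemma~\ref{lem:count}, by padding and by choosing $c$
small enough.

Let $H\in\{\pm1\}^{m\times m}$ be a Hadamard matrix with columns
$H_1,\dots,H_m$, so that $\|Hx\|=\sqrt m\,\|x\|$ in the Euclidean norm. Put
$\phi(x)=H(x-\frac12\one)$. Then
\begin{equation}\label{eq:hole}
 \|\phi(x)\|\geq m/2\quad\text{for all }x\in\mathbb Z^m,
\end{equation}
with equality for $x\in\{0,1\}^m$.

\medskip\noindent\emph{Step 1: the index set.}
We use a pigeonhole argument in the style of \cite{Spencer}. For
$x\in\{0,1\}^m$, round each coordinate of $\phi(x)/(8\sqrt m)$ towards zero. A
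real number $a$ is thereby rounded to an integer of absolute value at most
$a^2$, so the result has $\ell_1$-norm at most $\|\phi(x)\|^2/(64m)=m/256$. The
number of integer vectors with this property is at most
\[
 256^{m/256}\Big(\sum_{a\in\mathbb Z}256^{-|a|}\Big)^m
 =2^{m/32}\Big(\frac{257}{255}\Big)^m\leq2^{0.05m}.
\]
So at least $2^{0.95m}/(m+1)$ vectors $x$ have the same rounding and the same
Hamming weight. For large $m$, at least $2^{m/10}$ of them have pairwise Hamming
distances at least $m/4$. Let $I$ consist of $M=\lceil2^{c_1m}\rceil$ of these,
where the constant $0<c_1\leq1/10$ is fixed in Step~2. For distinct
$g,g'\in I$ at Hamming distance $d$ we then have
\begin{equation}\label{eq:code}
 \|\phi(g)-\phi(g')\|_\infty\leq N,\qquad
 \phi(g)\cdot\phi(g')=m(m-2d)/4\leq m^2/8 .
\end{equation}
Fix $g_0\in I$ and put $y=\phi(g_0)$. Let $k$ be the common Hamming weight,
which is positive as $M\geq2$.

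\medskip\noindent\emph{Step 2: the supplies.}
For $g\in I$, the entries of $y-\phi(g)=H(g_0-g)$ have absolute value at most
$N$. They are even integers, because $g$ and $g_0$ differ in an even number of
places. As $N$ is even, each entry is a sum of $N$ signs. Independently for each
$g$ and each coordinate, choose such a sequence of signs uniformly at random.
This yields vectors $w_{g,1},\dots,w_{g,N}\in\{\pm1\}^m$ with
\begin{equation}\label{eq:supply}
 Hg+w_{g,1}+\dots+w_{g,N}=Hg_0 .
\end{equation}
Put $u_{g,t}=y-Nw_{g,t}$. By symmetry in $t$, the expectation of $u_{g,t}$ is
$\phi(g)$. Also $\|u_{g,t}\|\leq m/2+16m\leq17m$.

For $g\neq g'$, the product $u_{g,t}\cdot u_{g',t'}$ is a sum of $m$ independent
terms, and its expectation is at most $m^2/8$ by (\ref{eq:code}). The $i$-th
term lies within $N^2+2N|y_i|$ of $y_i^2$, and
\[
 \sum_i(N^2+2N|y_i|)^2\leq2mN^4+8N^2\|y\|^2=O(m^3).
\]
By Hoeffding's inequality, the product exceeds its expectation by more than
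$m^2/16$ with probability at most $e^{-c_0m}$, for an absolute constant
$c_0>0$. Choose $c_1$ such that $(MN)^2e^{-c_0m}<1$ for large $m$. We can then
fix the signs so that, for all $t,t'$ and all $g\neq g'$,
\begin{equation}\label{eq:inner}
 \|u_{g,t}\|\leq17m,\qquad u_{g,t}\cdot u_{g',t'}\leq\tfrac3{16}m^2 .
\end{equation}

\medskip\noindent\emph{Step 3: the obstruction.}
For $w\in\{\pm1\}^m$ and a \emph{label} $j\in\{0,\dots,r\}$, let
$\code{w,j}\in\{0,1\}^{m+r+1}$ consist of $(w+\one)/2$ followed by the unit
vector that indicates $j$. Split $\{1,\dots,N\}$ into blocks $L_1,\dots,L_r$ of
size $N/r$, and put
\begin{align*}
 B_{g,j}&=\{\code{H_i,0}\mid i\leq m\}\cup\{\code{w_{g,t},j}\mid t\in L_j\}
 \qquad(1\leq j\leq r),\\
 b&=\big(\tfrac12(Hg_0+(k+N)\one),\ k,\ N/r,\ \dots,\ N/r\big).
\end{align*}
The entries of $b$ are integers between $1$ and $m+N\leq n$. By
(\ref{eq:supply}), the $k$ vectors $\code{H_i,0}$ with $g_i=1$ and the $N$
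vectors $\code{w_{g,t},j}$ with $t\in L_j$ add up to $b$. So condition (a)
holds.

\medskip\noindent\emph{Step 4: infeasibility.}
Suppose that, for some $\pi$, a sum over $K_\pi$ lies within $s$ of $b$ in every
coordinate. Let it use $\code{H_i,0}$ exactly $x_i$ times. Let
$w^1,\dots,w^{N'}$ be the sign vectors of the summands with non-zero labels, and
put $u^a=y-Nw^a$. A summand with label $j\geq1$ comes from some $g$ with
$\pi(g)=j$, so summands with different non-zero labels come from different
elements of $I$.

Put $\theta=rs/N=2^{-11}$. By the last $r+1$ coordinates, each non-zero label
occurs at most $(1+\theta)N/r$ times, $|N'-N|\leq\theta N$, and the total number
of summands is within $(r+1)s$ of $k+N$. The first $m$ coordinates then show
that
\[
 v=Hx+\sum_aw^a-Hg_0\quad\text{satisfies}\quad\|v\|_\infty\leq(r+3)s .
\]
Substituting $w^a=(y-u^a)/N$, we obtain
\begin{equation}\label{eq:mix}
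 \phi(x)=y-\sum_aw^a+v=\frac1N\sum_au^a+\Big(1-\frac{N'}N\Big)y+v .
\end{equation}
Among the $u^a$ there are at most $(1+\theta)^2N^2$ ordered pairs with different
labels, and at most $(1+\theta)^2N^2/r$ with equal labels. By (\ref{eq:inner}),
\[
 \Big\|\frac1N\sum_au^a\Big\|^2
 \leq(1+\theta)^2\Big(\frac3{16}+\frac{17^2}{r}\Big)m^2\leq(0.48\,m)^2 .
\]
The second term on the right of (\ref{eq:mix}) has norm at most
$\theta m/2\leq0.001\,m$, and the third has norm at most
$(r+3)s\sqrt m\leq0.01\,m$. Hence $\|\phi(x)\|<m/2$, which contradicts
(\ref{eq:hole}). So every $K_\pi$ is infeasible for $\Theta_b^{+s}$, and (b)
holds.
\end{proof}

The parameter $n$ counts modal operators, and the propositional arguments used
in these proofs can be very large. Against any fixed tractable rule set,
however, small sequents suffice.

\begin{cor}\label{cor:optimal}
Let $\Rules$ be a sound and tractable set of one-step rules for the graded
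$\mu$-calculus, let $0<\eps<e$, and let $c$ be as in Theorem~\ref{thm:add}. For
all large $n$ there are fixpoint-free sequents $\Gamma_n$ and $\Delta_n$ of
modal depth one, with $n$ modal operators and of size polynomial in $n$, such
that neither has a closed $\Rules$-tableau, although
$\Gamma_n^{\times(e-\eps)\ln n}$ and $\Delta_n^{+c\sqrt n}$ are unsatisfiable.
\end{cor}
\begin{proof}
An obstruction remains an obstruction when $I$ is replaced by a non-empty
subset, since subsets of infeasible sets are infeasible. In the two preceding
proofs, $\size(\Theta)$, $r$ and $|B_{g,j}|$ are polynomial in $n$, while $M$ is
superpolynomial. By (\ref{eq:tract}), we can therefore shrink $M$ to a
polynomial in $n$, depending on $\Rules$, and retain
$\sharp_\Rules(\Theta)<\frac12e^{M/r}$. The sets $K_\pi$, and hence the sequents
provided by Lemma~\ref{lem:count}, then have polynomial size.
\end{proof}

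\section{Conclusions}

We have determined how much of the graded $\mu$-calculus can be captured by a
sound and exponentially tractable set of one-step tableau rules. For guarded
sequents with $n$ modal operators,
\begin{itemize}
\item exact completeness is impossible, already for grades $0$ and $1$;
\item the best factor on upper bounds is $(e+o(1))\ln n$;
\item the best additive error on all bounds is $\Theta(\sqrt n)$.
\end{itemize}
The original schema $(G)$ attains both optima at once. Exact completeness is
also impossible for the probabilistic $\mu$-calculus with polynomial
inequalities. Since both logics are covered by the one-step satisfiability
method of \cite{HS}, that method applies to strictly more logics than the method
of tractable rules.

Our lower bounds concern calculi in the format of \cite{CKP}, where a modal step
is the application of a single one-step rule to the given operators. They do not
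restrict calculi with cut, procedures that guess successors individually
\cite{Tobies}, or translations into other logics. We leave open the optimal
constant in the additive bound, and the optimal error when all grades have a
prescribed size between $1$ and $n$.

\end{document}
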